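# Linear Programs of Polylogarithmic Size for General Utility Sets with Piecewise Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general utility set on an interval is described by bounds on the marginal utility and finitely many moment conditions. Such a set usually enters an optimization model through a discretization whose size is polynomial in $1/\varepsilon$, where $\varepsilon$ is the accuracy. We show that, for fixed piecewise analytic data, size polynomial in $\log(1/\varepsilon)$ suffices. The underlying theorem is exact. For fixed $p$ and $n$, the first $n$ moments of $p$ stochastically ordered distributions on $\{0,\dots,N\}$ form a polytope with a linear formulation of size $O((\log N)^{p(\lfloor n/2\rfloor+3)})$. Under a Slater condition we obtain one linear program, of size polylogarithmic in $1/\varepsilon$, for the whole maximin problem. Here the payoff must have fixed breakpoints and be, between them, the minimum of a fixed number of functions affine in the decision. For quadratic data and piecewise constant marginal bounds we also give an exact second-order cone formulation. The exponents in our bounds are large, and the nonconvexity caused by decision-dependent outcome levels is not removed.

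**Key Words:** Utility Function, Distributionally Robust Optimization, Stochastic Dominance, Moment Problem, Extended Formulation

## 1 Introduction

A normalized increasing utility function is the distribution function of a random target, and expected utility is the probability of meeting that target. Assessments do not determine this function completely. Hu, Bansal and Mehrotra (2018) therefore retain all utilities compatible with the assessments. In the absolutely continuous case, their set on $\Theta=[\theta_1,\theta_2]$ is

$$\mathfrak U=\Big\{u \;\Big|\; u(\theta_1)=0,\ u(\theta_2)=1,\ g_1\le u'\le g_2,\ \int_\Theta\varphi^i\,du\le c_i,\ i=1,\dots,M\Big\}. \tag{1.1}$$

Concavity is not required. The associated robust model is

$$\max_{x\in\mathcal X}\ \min_{u\in\mathfrak U}\ \int_\Theta\psi(x,t)\,du(t). \tag{RM}$$

With $\psi(x,t)=\Pr\{\xi(x)\ge t\}$, it maximizes the worst-case expected utility of an outcome $\xi(x)$. With $\psi$ concave in $x$, it is a minimax stochastic program of the kind studied by Shapiro and Ahmed (2004).

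Both papers replace $\Theta$ by $N$ sampled points, and each point adds variables and constraints. A better choice of points helps only polynomially: even two moments of the band $g_1\le u'\le g_2$ can require $\Omega(\varepsilon^{-1/2})$ points (Proposition 5.2). We ask whether large linear programs are inherent in the utility set, and show that they are not.

Our contributions are as follows. (i) We give an exact formulation of polylogarithmic size for a fixed number of moments of a fixed number of stochastically ordered distributions on a uniform grid. (ii) We do the same for partitions of the grid into a fixed number of parts. This covers discretized bands and expected maxima of polynomials. (iii) For fixed piecewise analytic data we obtain approximations of size polylogarithmic in $1/\varepsilon$. (iv) Under Assumptions (A1)–(A3) of Section 5, we approximate (RM) by one linear program of such size. (v) For moments up to order two we characterize partitions of an interval exactly, by second-order cone constraints.

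An extreme utility is described by a few switching points. They may cluster at any scale and position, and listing the positions would cost a factor $N$. We instead treat the position of a cluster as one integer variable. A valid inequality holds with a margin at all but boundedly many positions. Residues modulo a small integer isolate the exceptions, and at an exceptional position the cluster splits across a widest gap.

### 1.1 Literature Review on Finite Reformulations

Univariate moment problems without density bounds have semidefinite formulations (Bertsimas and Popescu (2005)). Density bounds lead to Markov's moment problem (Akhiezer and Krein (1962)), for which Lasserre (2013) discusses semidefinite hierarchies. De Klerk, Kuhn and Postek (2020) restrict the density to be a polynomial. Mehrotra and Papp (2014) generate constraints by a cutting surface method. Preference robust models commonly use piecewise linear utilities on a grid; see Wu et al. (2023) and the references therein. The linear programs of Bienstock and Muñoz (2018) apply to general polynomial problems, with size polynomial in $1/\varepsilon$ in fixed dimension.

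The closest earlier work concerns extended formulations. Ben-Tal and Nemirovski (2001) approximate a disc with $O(\log(1/\varepsilon))$ inequalities by repeated reflection. Bogomolov et al. (2015) formulate the cyclic polytope $\operatorname{conv}\{(t,\dots,t^n)\mid t=0,\dots,N\}$ with size $O(\log N)^{\lfloor n/2\rfloor}$. This is the case of one distribution without bounds or dominance constraints, and it is the base of our induction. We know of no earlier polylogarithmic linear formulation with either kind of constraint and moments of arbitrary fixed order.

Such formulations do not follow from low dimension alone. Some $N$-gons with integer vertices of polynomial magnitude need size $\Omega(\sqrt{N/\log N})$ (Fiorini, Rothvoß and Tiwary (2012)). Nor can one simply linearize an exact second-order cone formulation, since none exists for four or more power moments (Fawzi (2019); Averkov (2019)).

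### 1.2 Organization of this paper

Section 2 defines the moment bodies and states the main theorems. Section 3 treats nonnegative functions of one variable. Section 4 proves the main theorems. Section 5 applies them to (RM), gives lower bounds and the exact conic formulation, and ends with concluding remarks.

## 2 Moment Bodies: Definitions and Main Results

A *formulation of size $s$* of a polytope expresses it as an affine image of a polyhedron defined by equations and $s$ inequalities. Two compact sets are *$\varepsilon$-close* if their Hausdorff distance in the maximum norm is at most $\varepsilon$. Logarithms are to base two.

A function is *piecewise analytic* if $\Theta$ splits into finitely many closed intervals such that, in the interior of each, it agrees with a function analytic on a neighborhood of that closed interval.

For a continuous vector function $\gamma$ on a compact set $J\subset\mathbb R$, define the *chain body*

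$$\mathcal C_p(\gamma,J):=\operatorname{conv}\{(\gamma(t_1),\dots,\gamma(t_p))\mid t_1\le\dots\le t_p,\ t_i\in J\}.$$

**Proposition 2.1** *$\mathcal C_p(\gamma,J)$ is the set of vectors $(\int\gamma\,du_1,\dots,\int\gamma\,du_p)$, where $u_1\ge\dots\ge u_p$ are distribution functions of laws on $J$.*

*Proof:* The quantiles of such laws are ordered at every level, and averaging over the level gives a point of the chain body. Conversely, mixtures of ordered point masses are stochastically ordered. □

For an interval $J$ and an integrable $\gamma$, define the *partition body*

$$\mathcal Z_m(\gamma,J):=\Big\{\Big(\int_J\gamma f_1,\dots,\int_J\gamma f_m\Big)\;\Big|\; f_r\ge0,\ \sum_r f_r=1\Big\}.$$

The band in (1.1) is the case $m=2$, with $u'=g_1f_1+g_2f_2$. The support function of $\mathcal Z_m$ is $\int_J\max_r\lambda_r^T\gamma(t)\,dt$. The *grid partition body* is defined in the same way, with sums over $\{1,\dots,N\}$ in place of integrals.

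**Theorem 2.2** *Let $\gamma$ be a vector of polynomials of degree at most $n$, and let $N\ge2$.*

1. *$\mathcal C_p(\gamma,\{0,\dots,N\})$ has a formulation of size at most $C(\log N)^{p(\lfloor n/2\rfloor+3)}$, where $C$ depends only on $p$ and $n$.*
2. *The grid partition body has a formulation of size at most $C(\log N)^\kappa$, where $C$ and $\kappa$ depend only on $m$ and $n$.*

**Theorem 2.3** *Fix $m$ and a piecewise analytic $\gamma$ on $\Theta$. There are constants $C,\kappa$ such that, for every compact interval $J\subseteq\Theta$ and every $\varepsilon\in(0,1/2)$, the body $\mathcal Z_m(\gamma,J)$ is $\varepsilon$-close to a polytope with a formulation of size at most $C(\log(1/\varepsilon))^\kappa$. If $\gamma$ is also continuous, the same holds for $\mathcal C_p(\gamma,J)$ with fixed $p$.*

The next lemma reduces both theorems to chain bodies.

**Lemma 2.4** *Under the hypotheses of either theorem, the partition body is an affine image of a chain body of a primitive $\Gamma$ of $\gamma$. On the grid, $\Gamma(t)=\sum_{j=1}^t\gamma(j)$. The number of points in the chain does not depend on $J$ or $N$.*

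*Proof:* A linear objective $(\lambda_1,\dots,\lambda_m)$ is maximized by assigning each $t$ to the least $r$ that maximizes $\lambda_r^T\gamma(t)$. On each analytic piece, the functions $(\lambda_r-\lambda_{r'})^T\gamma$ lie in a fixed finite-dimensional space. Its nonzero members have boundedly many zeros, by Hurwitz's theorem and compactness of the unit sphere. Thus the assignment changes at most $s$ times, with $s$ independent of the objective. For polynomials, $s=nm^2$ suffices.

Take $p=m(s+1)$, let $t_0,t_{p+1}$ be the endpoints, and assign $(t_i,t_{i+1}]$ to part $1+(i\bmod m)$. Empty intervals are allowed, so all the preceding assignments occur, up to null sets in the continuous case. The moments of each part are sums of terms $\Gamma(t_{i+1})-\Gamma(t_i)$. This gives a compact convex subset of the partition body with the same support function. □

## 3 Nonnegative Functions of One Variable

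A family of nonnegative functions *generates* $f$ if $f$ is a nonnegative linear combination of its members. By Theorem A.1, we obtain a small formulation by generating all valid inequalities from a small family.

To include analytic data, we allow polynomials of high degree and control their growth. For $N\ge1$, put

$$\ell:=\log(N+2),\qquad \|f\|_a:=\max\{|f(z)|\mid z\in\mathbb C,\ |z|\le aN\}.$$

A real polynomial is *$\Lambda$-tame* if $\|f\|_8\le\Lambda\|f\|_1$. The following standard estimates are proved in Appendix B.

**Lemma 3.1** *There are $\nu$ and $C\ge1$, depending only on $\Lambda$, with the following property. Write a nonzero $\Lambda$-tame polynomial as $f=Ph$, where the monic polynomial $P$ collects its zeros in $|z|\le3N$. Then $\deg P\le\nu$, the modulus of $h$ varies by a factor at most $C$ on $|z|\le2N$, and $|h'/h|\le C/N$ on $|z|\le3N/2$.*

*Moreover, if $c\in[0,N]$ is at distance at least $\delta\in(0,N]$ from the zeros of $P$, then*

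$$|f(z)|\le C(1+|z-c|/\delta)^\nu|f(c)|\quad\text{for } |z|\le2N, \tag{3.1}$$

$$|f(z)-f(c)|\le|f(c)|/2\quad\text{for } |z-c|\le\delta/C. \tag{3.2}$$

The treatment of $P$ in the next proof is the reflection construction of Bogomolov et al. (2015).

**Lemma 3.2** *Let $\mathcal A\subseteq\{0,\dots,N\}$ be an arithmetic progression. A family of at most $C(D+1)\ell^{\lfloor\min(\nu,D)/2\rfloor}$ nonnegative functions on $\mathcal A$ generates every $\Lambda$-tame polynomial of degree at most $D$ that is nonnegative on $\mathcal A$. Here $C,\nu$ depend only on $\Lambda$.*

*Proof:* Write $f=Ph$, changing both signs if necessary so that $h>0$ on $[0,N]$. We generate the factors separately and take products.

Index $\mathcal A$ by $k=0,\dots,N'$ and put $\nu_0=\min(\nu,D)$. If $N'\le\nu_0$, use the indicators of the points. Otherwise consider the cone of polynomials of degree at most $\nu_0$ that are nonnegative at these integers. An extreme member has $\nu_0$ distinct roots among them. Each maximal run of roots that avoids $0$ and $N'$ has even length; this is Gale's evenness condition. Hence an extreme member is a positive multiple of a product of at most $\lfloor\nu_0/2\rfloor$ factors $(k-\sigma)^2-1/4$, with half-integers $\sigma\in(0,N')$, and possibly the factors $k$ and $N'-k$.

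Let $s=\lceil\log N'\rceil$, $a=k-2^{s-1}$ and $b=\sigma-2^{s-1}$. Then

$$(k-\sigma)^2=(|a|-|b|)^2+4(a_+b_-+a_-b_+).$$

Replace $(k,\sigma,s)$ by $(|a|,|b|,s-1)$ and repeat. At $s=0$ we have $k\in\{0,1\}$ and $\sigma=1/2$, so the remaining square is $1/4$. Thus $2\lceil\log N'\rceil$ functions generate all the quadratic factors.

For $h$, split $[0,N]$ into boundedly many intervals $[x_0,x_0+\varrho]$ such that $|h(z)-h(x_0)|\le h(x_0)$ on $|z-x_0|\le2\varrho$. By Lemma 3.1 the same intervals work for every $h$. Cauchy's estimate gives

$$h(x)=h(x_0)\Big(1+\sum_{j=1}^D h_j\big((x-x_0)/\varrho\big)^j\Big),\qquad |h_j|\le2^{-j}.$$

On that interval, $h$ is generated by $1$ and the functions $1\pm((x-x_0)/\varrho)^j$. □

## 4 Formulations of the Chain Body

Write $\nabla f(x)=f(x+1)-f(x)$. Let $\mathcal V$ be a linear space of real polynomials of degree at most $D$ that contains the constants. We call it *$\Lambda$-regular* on an interval $I$ if every $f\in\mathcal V\cup\nabla\mathcal V$ satisfies

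$$\max_{|z-x|\le9\varrho}|f(z)|\le\Lambda\max_{|z-x|\le\varrho}|f(z)|\qquad(x\in I,\ 0<\varrho\le|I|). \tag{4.1}$$

Regularity passes to subintervals and is preserved by translating $\mathcal V$ and $I$ together. The polynomials of degree at most $n$ are $9^n$-regular on every interval.

Let $T$ be the set of integer vectors with $0\le t_1\le\dots\le t_p\le N$. A *slack* is a function

$$S(t)=F_1(t_1)+\dots+F_p(t_p)$$

that is nonnegative on $T$, with all $F_i$ in some space that is $\Lambda$-regular on $[0,N]$.

**Proposition 4.1** *There are $C,\nu$, depending only on $p$ and $\Lambda$, such that all slacks are generated by one family of at most*

$$C(D+1)^{2p}\,\ell^{\,p(\kappa+3)},\qquad \kappa=\lfloor\min(\nu,D)/2\rfloor,$$

*nonnegative functions on $T$. The family does not depend on the regular space.*

*Proof:* All constants depend only on $p$ and $\Lambda$. The case $N=0$ is trivial. Put

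$$q_0=F_1+\dots+F_p,\qquad q_i=\nabla(F_{i+1}+\dots+F_p)\quad(1\le i<p).$$

Then $\|q_i\|_9\le\Lambda\|q_i\|_1$, and telescoping gives

$$S(t)=q_0(t_1)+\sum_{i=1}^{p-1}\ \sum_{t_i\le x<t_{i+1}}q_i(x). \tag{4.2}$$

Let $w_i=t_{i+1}-t_i$. Let $e_i$ be the largest power of two not exceeding $w_i$, or zero if $w_i=0$. Also set $w_0=e_0=1$. We call $e$ the *type* of $t$.

There are $O(\ell^{p-1})$ types. Since generators can be extended by zero, we may treat the types separately. We prove by induction on $p$ that

$$s_p\le C(D+1)^{2p}\ell^{\,p(\kappa+2)} \tag{4.3}$$

functions generate the restrictions of all slacks to one type. If $p=1$ or all gaps vanish, then $S=q_0(t_1)$ and Lemma 3.2 applies. Otherwise fix $k\ge1$ with $e_*:=e_k=\max_{i\ge1}e_i$, and put $\Delta=2pe_*$.

*Step 1. Splitting at a known point.* Consider a slack on an integer interval containing $b$, restricted to configurations with $t_k\le b\le t_{k+1}$. Subtract from $\sum_{i\le k}F_i$ its minimum over ordered configurations to the left of $b$. Do the same on the right. The two minima have nonnegative sum, because their minimizers can be concatenated.

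Thus $S$ is a nonnegative constant plus two slacks with fewer points. For a fixed type, $2s_{p-1}+1$ functions generate all such restrictions.

*Step 2. Anchors.* Call the multiples of $e_*$ *anchors*. Write

$$t_i=c+y_i,\qquad c=e_*\lfloor t_1/e_*\rfloor.$$

Then $0\le y_i\le\Delta$. Since $w_k\ge e_*$, there is a least multiple $b$ of $e_*$ in $[y_k,y_{k+1}]$. It takes at most $2p+1$ values, which we treat separately.

Let $A$ be a large constant, to be fixed last. Only boundedly many anchors lie within $A\Delta$ of $0$ or $N$. For each of them apply Step 1 at $c+b$. It remains to treat the *interior* anchors, those in $[A\Delta,N-A\Delta]$. In particular, we may assume $N\ge2A\Delta$.

*Step 3. Separating the anchor from the offsets.* For a polynomial $q$, put

$$q^{[0]}=q,\qquad q^{[j]}=q+(2\Delta)^jq^{(j)}/j!\quad(1\le j\le D).$$

For $0\le x\le\Delta$, Taylor's formula expresses $q(c+x)$ as a convex combination of the $q^{[j]}(c)$. The weight for $j\ge1$ is $(x/2\Delta)^j$, and the remaining weight goes to $j=0$. Also, $w_i$ is a convex combination of $e_i$ and $2e_i$.

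Write each inner sum in (4.2) as $w_i$ times an average, and take the product of these convex weights over $i$. We obtain

$$S(c+y)=\sum_v\mu_v(y)B_v(c),\qquad B_v=\sum_{i=0}^{p-1}\omega_ie_i\,q_i^{[j_i]}. \tag{4.4}$$

Here $v=(\omega_i,j_i)_i$ ranges over $(\{1,2\}\times\{0,\dots,D\})^p$. The weights $\mu_v(y)$ are nonnegative and depend on neither $S$ nor $c$.

*Step 4. Positivity at good anchors.* Fix $S$. Let $C_0,\nu_0$ be the constants of Lemma 3.1 for $\Lambda$. Let $\Omega$ be the set of zeros in $|z|\le3N$ of those $q_i$ that are not identically zero. It has at most $p\nu_0$ elements.

Call an anchor *bad* if it is within $14C_0\Delta$ of $\Omega$. The number of bad anchors is at most a constant $Z$. The other anchors in $[0,N-14\Delta]$ are *good*. With $\rho(c):=\sum_ie_i|q_i(c)|$, we claim that

$$\rho(c)/4\le B_v(c)\le3\rho(c)\qquad\text{for every good }c\text{ and every }v. \tag{4.5}$$

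By (3.2), $|q_i(z)-q_i(c)|\le|q_i(c)|/2$ for $|z-c|\le14\Delta$. Cauchy's estimate then gives

$$|q_i^{[j]}(c)-q_i(c)|\le|q_i(c)|/2,$$

which proves the upper bound.

Next, $q_0(c)=S(c,\dots,c)\ge0$. If $q_i(c)<0$, place the first $i$ points at $c$ and the others at $c+14\Delta$. Since $S$ is nonnegative on all of $T$, (4.2) gives

$$0\le q_0(c)-7\Delta|q_i(c)|.$$

Thus $e_i|q_i(c)|\le q_0(c)/(14p)$. The indices with $q_i(c)<0$ therefore contribute at most $\rho(c)/14$ to $\rho(c)$. It follows that

$$B_v(c)\ge\frac{\rho(c)}2-\frac72\cdot\frac{\rho(c)}{14}=\frac{\rho(c)}4.$$

We also need tameness. For large $A$, there is a good anchor $c^*\in[0,N/2]$ at distance at least $N/(8(p\nu_0+1))$ from $\Omega$. By Cauchy's estimate, (4.1) and (3.1),

$$\|B_v\|_8\le4\sum_ie_i\|q_i\|_9\le C\rho(c^*)\le4C\,B_v(c^*). \tag{4.6}$$

Hence all $B_v$ are tame, with a constant that does not depend on $A$.

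*Step 5. Isolating the bad anchors.* We use fingerprinting by residues (see Karp and Rabin (1987)). Let $L_0\ge4$ be the constant fixed in Step 6, and put $X=\lceil Z^2\ell\rceil+2L_0$. Divide the bad anchors in $[0,N]$ by $e_*$. The product of their positive pairwise differences is at most $N^{Z^2}$.

The least common multiple of the integers in $(X/2,X]$ equals $\operatorname{lcm}(1,\dots,X)$. By Lemma A.3 it exceeds that product. Some $L\in(X/2,X]$ therefore divides none of the differences.

Group the interior anchors by the residue of $c/e_*$ modulo $L$. Each class $\mathcal A$ is an arithmetic progression with spacing at least $L_0e_*$, and it contains at most one bad anchor. If all $B_v$ are nonnegative on $\mathcal A$, then (4.4) and Lemma 3.2 already generate $S$ on this class.

*Step 6. Correction at a bad anchor.* Otherwise some $B:=B_{v_0}$ is negative at the unique bad anchor $c_0\in\mathcal A$. Choose

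$$d\in\{e_*,2e_*,\dots,(Z+1)e_*\}$$

such that both $c_0-d$ and $c_0+d$ are good. Since $B\not\equiv0$, some $e_iq_i$ is not identically zero. So $\rho$ and $B$ are positive at all good anchors.

Write $B=Q\widetilde B$, where the monic polynomial $Q$ collects the zeros of $B$ in $|z-c_0|<d$. Its degree $r$ is bounded, by tameness. The polynomial $\widetilde B$ has no zero in $[c_0-d,c_0+d]$ and is positive at the right endpoint. Hence it is positive throughout this interval. Consequently $Q(c_0-d)>0$ and $Q(c_0)<0$, so $r$ is even and at least two. Define

$$\chi=\widetilde B/\widetilde B(c_0),\qquad R_v=B_v-B_v(c_0)\chi.$$

Apply Cauchy's estimate at $c_0$, and then (3.1) at the good anchor $c_0+d$. Together with (4.5), this gives

$$|B_v(c_0)|\le C\rho(c_0+d)\le4C\,B(c_0+d)\le4C(2d)^r\widetilde B(c_0+d)\le C'd^r\widetilde B(c_0).$$

For the last inequality, factor $B=Ph$ by Lemma 3.1. Each zero of $P/Q$ is at least $d$ from $c_0$, so its linear factor grows by at most two in modulus.

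Since $|Q(z)|\ge(|z-c_0|-d)^r$ outside the disc, a sufficiently large constant $L_0$ ensures

$$|B_v(c_0)\chi(z)|\le|B(z)|/24\qquad\text{whenever }|z-c_0|\ge L_0e_*. \tag{4.7}$$

This choice depends on neither $L$ nor $A$. At every $c\in\mathcal A\setminus\{c_0\}$ we have $Q(c)>0$, and hence $\chi(c)>0$. Equations (4.5) and (4.7) give $R_v(c)\ge\rho(c)/8$. At $c_0$ we have $\chi=1$ and $R_v=0$. Thus $\chi$ and all $R_v$ are nonnegative on $\mathcal A$.

They are also tame. Take $A$ large enough that (4.7) applies at $c^*$ and on the circle $|z|=8N$. Then $\|R_v\|_8\le C\rho(c^*)$ and $R_v(c^*)\ge\rho(c^*)/8$. On that circle $|Q(z)|\ge|Q(c^*)|$, so (4.6) gives $\|\chi\|_8\le C|\chi(c^*)|$.

Finally, (4.4) becomes the exact identity

$$S(c+y)=\chi(c)\,S(c_0+y)+\sum_v\mu_v(y)R_v(c). \tag{4.8}$$

The function $S(c_0+y)$ is a slack on $[0,\Delta]$ for a translated regular space. Step 1, with the cut $b$, generates it by a family that does not depend on $S$ or $c_0$. Lemma 3.2 generates $\chi$ and the $R_v$.

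*Step 7. Counting.* Include the products used in (4.4) and (4.8) for every cut, every modulus $L\le X$ and every residue, each extended by zero. The resulting family does not depend on $S$. There are $O(\ell^2)$ such choices. Taking $\nu$ from Lemma 3.2 for the largest tameness constant used, we obtain

$$s_p\le C(D+1)\ell^{\kappa+2}\big((2D+2)^p+s_{p-1}\big).$$

This bound also covers the boundary anchors. It proves (4.3), and summing over types completes the proof. □

*Proof:* (Theorem 2.2) Apply Proposition 4.1 with $D=n$ and $\Lambda=9^n$. Every valid affine inequality for the chain body is a slack, so Theorem A.1 proves part 1. Lemma 2.4, with primitives of degree at most $n+1$, proves part 2. □

*Proof:* (Theorem 2.3) By Lemma 2.4 it suffices to treat the chain body of a continuous $\gamma$. Divide $\Theta$ into finitely many pieces so that, after rescaling a piece to $[0,1]$, the function $\gamma$ extends holomorphically beyond $|z|\le82$. The chain body on $J$ is the convex hull of boundedly many products of chain bodies on subintervals of these pieces. By Theorem A.2 we may assume $J\subseteq[0,1]$.

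Let $\gamma_D$ be the Taylor polynomial of degree $D$. Its error on $|z|\le41$ is $O(2^{-D})$. Let $\mathcal V$ be spanned by $1$ and the components of $\gamma_D(x/N)$.

Choose a basis of $\operatorname{span}(1,\gamma)$ containing $1$. As $D,N\to\infty$, its truncations converge uniformly on $|z|\le40$. The difference quotients of the nonconstant truncations, with step $1/N$, converge there to a basis of $\operatorname{span}(\gamma')$. Equivalence of norms on these two finite-dimensional limit spaces gives

$$\|f\|_{40}\le\Lambda_0\|f\|_5\qquad(f\in\mathcal V\cup\nabla\mathcal V)$$

for all large $D,N$, with $\Lambda_0$ fixed.

Apply Lemma 3.1 with $5N$ in place of $N$. Each such $f$ is a polynomial of bounded degree times a factor whose modulus varies boundedly on $|z|\le10N$. This disc contains all the discs in (4.1). Hence $\mathcal V$ is $\Lambda$-regular on $[0,N]$, with $\Lambda$ independent of $D$ and $N$.

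Rounding $t$ to $\lfloor Nt\rfloor$ preserves order and maps $J$ onto an integer interval. The chain body of $\gamma_D(\cdot/N)$ on that interval is therefore $O(1/N+2^{-D})$-close to $\mathcal C_p(\gamma,J)$. Choose $N=O(1/\varepsilon)$ and $D=O(\log(1/\varepsilon))$, and apply Proposition 4.1 and Theorem A.1. □

**Remark 4.2** *The chain may be replaced by any fixed partial order of dominance constraints. The corresponding body is the convex hull of the chain bodies of its linear extensions, so Theorem A.2 applies.*

## 5 Reformulation of the Robust Decision Model

We use the following assumptions.

(A1). The functions $0\le g_1\le g_2$ and $\varphi^1,\dots,\varphi^M$ are piecewise analytic.

(A2). We have $\int g_1<1<\int g_2$, and some $u\in\mathfrak U$ satisfies all auxiliary inequalities strictly.

(A3). The set $\mathcal X$ is a nonempty polytope. There are fixed piecewise analytic functions $\omega_1,\dots,\omega_n$, and a division of $\Theta$ into intervals $\Theta_1,\dots,\Theta_K$ independent of $x$, such that

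$$\psi(x,t)=\min_{1\le r\le m}\ \sum_{l=1}^n\alpha_{krl}(x)\,\omega_l(t),\qquad t\in\Theta_k.$$

Each $\alpha_{krl}$ is affine, with absolute value at most $a\ge1$ on $\mathcal X$.

**Theorem 5.1** *Suppose (A1)–(A3) hold and $0<\varepsilon<1/2$. There is a linear program whose value is within $\varepsilon$ of that of (RM), and whose optimal decisions are $2\varepsilon$-optimal for (RM). Besides the constraints of $\mathcal X$, it has at most $CK(\log(Ka/\varepsilon))^\kappa$ inequalities. The constants depend only on $m$, the $\omega_l$, and the data in (1.1).*

*Proof:* We start from the Lagrangian dual used by Shapiro and Ahmed (2004) and Hu, Bansal and Mehrotra (2018). The band is weakly compact in $L^2$, so the minimax theorem gives the inner value as the supremum, over $\lambda_0\in\mathbb R$ and $\lambda_1,\dots,\lambda_M\ge0$, of

$$\Psi(x,\lambda)=\int_\Theta\min_{j=1,2}g_j(t)\Big(\psi(x,t)+\lambda_0+\sum_i\lambda_i\varphi^i(t)\Big)dt-\lambda_0-\sum_ic_i\lambda_i.$$

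Mix the strictly feasible density in (A2) with a small fixed amount of $g_1$ or $g_2$, according to the sign of $\lambda_0$. This gives $\Psi(x,\lambda)\le Ca-\delta\|\lambda\|_\infty$ for some fixed $\delta>0$. Since $\Psi(x,0)\ge-Ca$, we may impose $\|\lambda\|_\infty\le2Ca/\delta$.

On $\Theta_k$ the integrand is the minimum of $2m$ linear combinations of the functions $g_j\omega_l$, $g_j$ and $g_j\varphi^i$. Collect these functions in $\gamma$. The integral over $\Theta_k$ is then the minimum of a linear functional over $\mathcal Z_{2m}(\gamma,\Theta_k)$. Its coefficients are affine in $(x,\lambda)$ and of size $O(a)$.

Replace each body by the polytope of Theorem 2.3, with accuracy $\varepsilon/(CKa)$. This changes $\Psi$ by at most $\varepsilon$, uniformly. Dualizing the $K$ linear minimization problems gives one linear maximization problem, with one nonnegative variable for each inequality in their formulations. □

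The marginal bounds in the portfolio example of Hu, Bansal and Mehrotra (2018) are piecewise exponential, and its auxiliary functions are $\pm t$ and $\pm t^2$. Thus (A1) holds. For a given portfolio, $\Pr\{\xi(x)\ge t\}$ is a step function, so under (A2) the theorem applies to its worst-case expected utility. It also applies to choosing a lottery over a finite list of portfolios. With $m=2$ it covers the newsvendor payoff, whose kink moves with the decision.

### 5.1 Lower Bounds

**Proposition 5.2** *Let $\mathcal B=\{(\int_0^1f,\int_0^1tf)\mid 0\le f\le1\}$. A polygon that is $\varepsilon$-close to $\mathcal B$ has at least $(32\varepsilon)^{-1/2}$ vertices. Consequently, any weighted point rule that approximates $\mathcal B$ to this accuracy needs $\Omega(\varepsilon^{-1/2})$ points, and any formulation needs size $\Omega(\log(1/\varepsilon))$.*

*Proof:* In direction $(s,-1)$, for $0\le s\le1$, the support function of $\mathcal B$ is $s^2/2$. That of a polygon with $V$ vertices is affine on some interval of length $1/V$. Its error there is at least $1/(16V^2)$, and must be at most $2\varepsilon$.

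An $N$-point rule gives a sum of $N$ segments, which has at most $2N$ vertices. A formulation of size $s$ gives at most $2^s$ vertices, since their preimages are distinct faces. □

### 5.2 An Exact Formulation for Two Moments

For means and variances, no approximation is needed. Define the second-order cone representable set

$$\mathcal K:=\Big\{y\in\mathbb R^3\;\Big|\;\begin{pmatrix}y_0&y_1\\y_1&y_2-y_0^3/12\end{pmatrix}\succeq0\Big\}.$$

Membership says that a mass $y_0$ has at least the variance of an interval of length $y_0$.

**Theorem 5.3** *Let $\gamma(t)=(1,t,t^2)$ and let $J$ be a compact interval of positive length. Then $(y^1,\dots,y^m)\in\mathcal Z_m(\gamma,J)$ if and only if*

$$\sum_{r=1}^my^r=\int_J\gamma,\qquad \sum_{r\in E}y^r\in\mathcal K\quad\text{for every }E\subseteq\{1,\dots,m\}. \tag{5.1}$$

The proof is in Appendix C. For first moments, analogous subset inequalities are due to Border (1991) and Queyranne (1993).

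**Remark 5.4** *Suppose (A1)–(A3) hold, $g_1,g_2$ are piecewise constant, and the $\varphi^i,\omega_l$ are piecewise polynomials of degree at most two. Using (5.1) on each piece in the proof of Theorem 5.1 gives an exact second-order cone formulation of (RM). It has $O(4^m)$ conic constraints per piece. Conic duality applies because equal constant weights satisfy all conditions for proper nonempty $E$ strictly.*

### 5.3 Concluding Remarks

For fixed piecewise analytic data on an interval, marginal utility bounds, dominance constraints and a fixed number of payoff kinks all admit linear approximations of size polylogarithmic in the inverse accuracy. Point discretizations can be exponentially larger.

These are results about formulation size. The exponent grows with the number of moments and parts, whereas our lower bound has exponent one. We do not claim that the construction is competitive at ordinary accuracies. When the outcome levels $\xi_k(x)$ move with $x$, the outer problem remains nonconvex, and Theorem 5.1 covers only its inner problem. We have also not determined whether every polynomial chain body has an exact semidefinite formulation.

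## A Known Results used in the paper

**Theorem A.1 (Yannakakis (1991))** *Let $T$ be finite and $\Phi:T\to\mathbb R^d$. If $s$ nonnegative functions on $T$ generate every affine function of $\Phi$ that is nonnegative on $T$, then $\operatorname{conv}\Phi(T)$ has a formulation of size at most $s$.*

**Theorem A.2 (Balas (1998))** *If nonempty polytopes have formulations of sizes $s_1,\dots,s_k$, then the convex hull of their union has a formulation of size at most $\sum_i(s_i+1)$.*

**Lemma A.3 (Nair (1982))** *For integers $X\ge7$, $\operatorname{lcm}(1,\dots,X)\ge2^X$.*

## B Proof of Lemma 3.1

Rescale so that $N=1$ and $\|f\|_1=|f(z_0)|=1$, where $|z_0|\le1$. The zeros of $P$ lie within distance four of $z_0$. Jensen's formula on the disc of radius seven about $z_0$ gives $\deg P\le\log\Lambda/\log(7/4)$.

On $|z|=8$ we have $|P|\ge1$, so $\|h\|_8\le\Lambda$. Also $|h(z_0)|\ge4^{-\nu}$. The function $\log(\Lambda/|h|)$ is nonnegative and harmonic on $|z|<3$. Harnack's inequality bounds it on $|z|\le2$. Cauchy's estimate then bounds $h'/h$ on $|z|\le3/2$.

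Comparing the linear factors of $P$ at $z$ and $c$ proves (3.1). On $|z-c|\le\delta/2$ we have $|f'/f|\le(2\nu+C)/\delta$. Integrating this bound and enlarging $C$ proves (3.2). □

## C Proof of Theorem 5.3

Identify $y$ with a linear functional on quadratics. The condition $y\in\mathcal K$ says that $y_0\ge0$ and $y((t-\mu)^2)\ge y_0^3/12$ for every $\mu$. Among functions $0\le f\le1$ of given mass, an interval centered at $\mu$ minimizes this moment. This proves necessity.

For sufficiency, assume (5.1). For $y\in\mathcal K$ and $\alpha\le\beta$,

$$y\big((t-\alpha)(\beta-t)\big)\le\frac{(\beta-\alpha)^2y_0}{4}-\frac{y_0^3}{12}\le\frac{(\beta-\alpha)^3}{6}=\int_{\mathbb R}\big((t-\alpha)(\beta-t)\big)_+dt. \tag{C.1}$$

Write $J=[a,b]$. Applying (C.1) to $\sum_{r'\ne r}y^{r'}$ shows that $y^r((t-a)(b-t))\ge0$. Each $y^r$ is also nonnegative on squares. A quadratic that is nonnegative on $J$ is a sum of squares plus a nonnegative multiple of $(t-a)(b-t)$. Hence each $y^r$ is nonnegative on such quadratics.

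Take any quadratics $q_1,\dots,q_m$. It suffices to show that $\sum_ry^r(q_r)\le\int_J\max_rq_r$. Regard the $q_r$ as affine functions on the planar region

$$\mathcal R=\operatorname{conv}\{(t,t^2)\mid t\in J\}.$$

Choose $a=s_0<\dots<s_k=b$, with $k\ge2$, so that one $q_r$ is maximal on each $[s_{i-1},s_i]$. Let $\Pi$ be the polygon with vertices $(s_i,s_i^2)$.

On $\Pi$, let $W$ be the largest convex function that agrees with $\max_rq_r$ at the vertices. On each cap between an edge of $\Pi$ and the parabola, let $W$ equal the $q_r$ that is maximal on that arc. Then $W$ is continuous and piecewise affine. It satisfies $W\ge\max_rq_r$ on $\mathcal R$, with equality on the parabola.

The creases of $W$ are chords that do not cross in the interior of $\mathcal R$. They are all convex creases: inside $\Pi$ by construction, and on its edges because $W\ge q_r$. Subtracting a hinge function for each crease leaves an affine function $q_0$. Thus

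$$W=q_0+\sum_e(h_e)_+,$$

where each $h_e$ restricts on the parabola to a nonnegative multiple of $(t-\alpha_e)(\beta_e-t)$, with $\alpha_e<\beta_e$ in $J$.

Apply the minimax theorem to $W-q_r\ge0$ on $\mathcal R$, using $(h_e)_+=\max_{0\le\tau\le1}\tau h_e$. It gives numbers $\tau_{er}\in[0,1]$ with $q_r\le q_0+\sum_e\tau_{er}h_e$ on $\mathcal R$. By (5.1) and convexity, $\sum_r\tau_{er}y^r\in\mathcal K$. Positivity of the $y^r$ and (C.1) now give

$$\sum_ry^r(q_r)\le\int_Jq_0+\sum_e\Big(\sum_r\tau_{er}y^r\Big)(h_e)\le\int_J\Big(q_0+\sum_e(h_e)_+\Big)=\int_J\max_rq_r.\qquad\square$$
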